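# Deriving Explanations for Decision Trees: Beyond Krom Domain Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of listing the subset-minimal contrastive explanations of a decision tree whose Boolean conditions are linked by a domain theory. The problem is known to be solvable in polynomial time for Krom theories, whereas Horn theories and categorical attributes can produce exponentially many explanations. We attach to a theory and an instance a *repair number* $\mu$, which determines the worst-case number of explanations up to the size of the tree. For every Horn theory, and every tractable CNF theory of bounded width, we list all the explanations in time $s^{O(1+\log\mu\log s)}$, where $s$ is the input size. The Krom result is recovered when $\mu=1$. It follows that, on an arbitrary class of such theories, the explanations can be listed in quasi-polynomial time if and only if there are at most quasi-polynomially many of them. Under the Exponential Time Hypothesis, the bound cannot be made polynomial in $s+\mu$ for Horn theories, it does not extend to all tractable theories, and $\mu$ cannot be replaced by the output size.

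## 1 Introduction

**Motivations** An abductive explanation of a decision is a set of characteristics of the instance that suffices to enforce the decision [Ignatiev *et al.*, 2019]. A contrastive explanation is a set of characteristics whose modification reverses it [Ignatiev *et al.*, 2020]. When the conditions tested by a decision tree $f$ depend on one another, both notions must be taken relative to a domain theory $\Sigma$ describing the possible instances [Gorji and Rubin, 2022; Yu *et al.*, 2022].

Audemard, Lagniez, Marquis and Szczepanski [2024] determined how such a theory affects the complexity of explanation. Their central positive result is that all subset-minimal contrastive explanations can be listed in polynomial time when $\Sigma$ is a Krom formula. They also showed that there can be exponentially many when $\Sigma$ is Horn, or when it encodes categorical attributes under a closed world assumption.

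This leaves most theories without a useful guarantee. Suppose that a bank offers $k$ subsidized schemes, and that scheme $e_i$ is closed to customers who own both of two assets $a_i$ and $b_i$. The theory is $\bigwedge_{i=1}^k(\overline{e_i}\vee\overline{a_i}\vee\overline{b_i})$. Carol owns every asset and belongs to no scheme. She has $2^k$ minimal ways to join all the schemes. If we add clauses making the schemes mutually exclusive, then any change required of Carol can be completed in at most two minimal ways. Both theories are Horn and neither is Krom. We would like a single algorithm that is efficient whenever a theory leaves few alternatives, whatever the reason for this may be.

**Contributions** The *repair number* $\mu$ of $\Sigma$ at an instance $\boldsymbol{x}$ is the largest number of minimal ways to complete a required change of $\boldsymbol{x}$ into a possible one. A tree with $\ell$ leaves has at most $\ell\mu$ subset-minimal contrastive explanations. If $\mu\geq2$, some tree of linear size has exactly $\mu$. Up to equivalence, Krom theories are those with $\mu=1$ at every instance.

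Our main result (Proposition 8) is that all subset-minimal contrastive explanations can be listed, without knowing $\mu$, in time

- $s^{O(1+\log\mu\log s)}$ when $\Sigma$ is a Horn formula, of any width;
- $s^{O(1+r^2\log\mu\log s)}$ when $\Sigma$ is a tractable CNF formula with at most $r$ literals per clause. The domain clauses of categorical attributes are exempt from this limit. We call such formulae *narrow*.

Thus, on every class of Horn theories or of tractable narrow theories, the worst-case number of explanations is the only obstacle to quasi-polynomial time (Proposition 9). No closure property is required of the class. The main result also yields algorithms for minimum-size contrastive explanations and for subset-minimal abductive explanations.

We also delimit the result. In particular, independent copies of *any* theory that is not equivalent to a Krom formula rule out output-polynomial algorithms for both kinds of subset-minimal explanations, unless P = NP (Proposition 11). Table 1 gives an overview.

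| Running time | $\Sigma$ Krom | $\Sigma$ tractable and narrow | $\Sigma$ Horn | $\Sigma$ tractable |
|---|---|---|---|---|
| Polynomial in $s$ [Audemard *et al.*, 2024] | $\surd$ | $\times$ | $\times$ | $\times$ |
| Quasi-polynomial in $s+\mu$ | $\surd$ | $\surd$ (Prop. 8) | $\surd$ (Prop. 8) | $+$ (Prop. 3) |
| Polynomial in $s+\mu$ | $\surd$ | open | $+$ (Prop. 10) | $+$ |
| Quasi-polynomial in $s$ + output size | $\surd$ | $+$ (Prop. 11) | $+$ (Prop. 11) | $+$ |

Table 1: Listing all subset-minimal contrastive explanations, with $r\geq3$ fixed. $\surd$: achievable. $\times$: impossible. $+$: impossible under the Exponential Time Hypothesis.

## 2 Preliminaries

**Classification** Let $X$ be a set of $n$ Boolean variables. An *instance* is a truth assignment over $X$. A *decision tree* $f$ tests a variable at each internal node, never twice on a branch, and has a class 0 or 1 at each leaf. A *stump* has one internal node.

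**Boolean functions** The set of models of a formula $\Sigma$ is written $[\Sigma]$. No variable occurs twice in a clause. A CNF formula is *Krom* if each clause has at most two literals, and *Horn* if each clause has at most one positive literal. A class of theories is *tractable* if a polynomial-time algorithm decides $\Sigma\models\delta$ for its members $\Sigma$ and all clauses $\delta$. A tractable theory is a member of a fixed class of this kind. Krom and Horn formulae are tractable.

A clause of $\Sigma$ is *exclusive* if no model of $\Sigma$ satisfies two of its literals. An example is the clause listing the values of a one-hot encoded attribute. A CNF formula is *$r$-narrow* if each of its clauses is exclusive or has at most $r$ literals.

**Definition 1** ([Gorji and Rubin, 2022])**.** *A* constrained decision-function *is a pair $(f,\Sigma)$ consisting of a Boolean function and a propositional formula over $X$.*

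Throughout, $f$ is a decision tree, $\boldsymbol{x}\in[\Sigma]$, and $s\geq2$ is the total size of $f$, $\Sigma$ and $\boldsymbol{x}$.

**Complexity** Logarithms are in base 2, and $[k]=\{1,\ldots,k\}$. A bound is *quasi-polynomial* in $K$ if it is $2^{(\log K)^{O(1)}}$, and QP is the corresponding deterministic time class. An algorithm is *output-polynomial* if it runs in time polynomial in the combined size of its input and output. The Exponential Time Hypothesis (ETH) asserts that 3-SAT on $k$ variables cannot be solved in time $O(2^{ck})$, for some $c>0$. It implies NP $\not\subseteq$ QP.

## 3 Explanations

Since $\boldsymbol{x}$ is fixed, we identify a set of its characteristics with the underlying set of variables. For $Y\subseteq X$, let $\boldsymbol{x}_Y$ be obtained from $\boldsymbol{x}$ by flipping the variables of $Y$. We call $Y$ *feasible* if $\boldsymbol{x}_Y\in[\Sigma]$. The empty set is feasible.

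**Definition 2.** *For $\boldsymbol{x}$ given $(f,\Sigma)$:*

- *a* contrastive explanation *is a feasible set $Y$ with $f(\boldsymbol{x}_Y)\neq f(\boldsymbol{x})$;*
- *an* abductive explanation *is a set $S\subseteq X$ such that $f(\boldsymbol{x}_Y)=f(\boldsymbol{x})$ for every feasible $Y$ disjoint from $S$.*

*An explanation is* subset-minimal *(resp.* minimum-size*) if it is minimal for inclusion (resp. cardinality) among those of its kind.*

The abductive explanations are therefore the hitting sets of the contrastive ones [Ignatiev *et al.*, 2020; Yu *et al.*, 2022]. The earlier results closest to ours are the following.

- On explaining decision trees:
  - Without a theory, all subset-minimal contrastive explanations can be listed in polynomial time, and the abductive ones in output-quasi-polynomial time [Huang *et al.*, 2021].
  - The polynomial bound survives under Krom theories. Under Horn theories, one subset-minimal contrastive explanation is easy to find, but finding one of minimum size is NP-hard [Audemard *et al.*, 2024].
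- On listing minimal sets:
  - The minimal hitting sets of a family can be listed in time $K^{o(\log K)}$, where $K$ is the combined input and output size [Fredman and Khachiyan, 1996]. Quasi-polynomial time also suffices for the analogous problem on the ideals of a poset [Elbassioni, 2020].
  - Under ETH, no output-polynomial algorithm lists minimal hitting sets [Kobayashi *et al.*, 2026].
  - Unless P = NP, no output-polynomial algorithm lists the maximal models [Kavvadias *et al.*, 2000] or the characteristic models [Babin, 2026] of a Horn formula.

The last item suggests that output size is not the right measure for general theories. We use the following one instead.

**Definition 3.** *A* repair *of $A\subseteq X$ is an inclusion-minimal feasible superset of $A$. The* repair number *$\mu=\mu(\Sigma,\boldsymbol{x})$ is the maximum, over $A\subseteq X$, of the number of repairs of $A$.*

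We have $1\leq\mu\leq2^n$. Variables that do not occur in $\Sigma$ have no effect on $\mu$.

## 4 The Impact of the Repair Number

**$\Sigma$ is any theory** We first relate $\mu$ to the number of explanations. For a leaf $\pi$ of $f$, let $A_\pi$ be the set of variables on which the branch leading to $\pi$ disagrees with $\boldsymbol{x}$.

**Proposition 1.** *Every subset-minimal contrastive explanation is a repair of some $A_\pi$. Hence there are at most $\ell\mu$ of them if $f$ has $\ell$ leaves. If $\mu\geq2$, some tree with at most $2n+1$ nodes has exactly $\mu$ of them.*

*Proof.* Let $Y$ be such an explanation and let $\pi$ be the leaf reached by $\boldsymbol{x}_Y$. If $A_\pi\subseteq Y'\subseteq Y$, then $\boldsymbol{x}_{Y'}$ also reaches $\pi$. So $Y'$ can be feasible only if $Y'=Y$.

For the last claim, take a set $A$ with $\mu$ repairs. It is nonempty, since $\emptyset$ has just one repair. For the tree that tests whether every variable of $A$ is flipped, the subset-minimal contrastive explanations are the repairs of $A$. □

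**Proposition 2.** *$\Sigma$ is equivalent to a Krom formula if and only if $\mu(\Sigma,\boldsymbol{x})=1$ for every $\boldsymbol{x}\in[\Sigma]$.*

*Proof.* If the feasible sets are closed under intersection, then clearly $\mu=1$. Conversely, suppose $\mu=1$ and let $Y,Y'$ be feasible. Both contain the unique repair of $Y\cap Y'$, so this repair is $Y\cap Y'$ itself.

Now $\boldsymbol{x}_{Y\cap Y'}$ is the coordinatewise majority of $\boldsymbol{x}$, $\boldsymbol{x}_Y$ and $\boldsymbol{x}_{Y'}$. A set of assignments is Krom-definable exactly when it is closed under ternary majority [Schaefer, 1978]. □

**$\Sigma$ is a tractable theory** Tractability and a small repair number are not sufficient by themselves. The proof adapts a construction of Gurvich and Khachiyan [1999].

**Proposition 3.** *Unless* NP $\subseteq$ QP, *there is a tractable class of theories on which no algorithm lists all subset-minimal contrastive explanations in time quasi-polynomial in $s+\mu$, even when $f$ is a stump.*

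*Proof.* Given a CNF formula $\alpha$ over $y_1,\ldots,y_k$, obtain $\alpha^+$ by replacing each literal $y_i$ by $u_i$ and each literal $\overline{y_i}$ by $v_i$. Set
$$\Sigma=\overline z\vee\bigvee_{i=1}^k(u_i\wedge v_i)\vee\alpha^+.$$
Each variable has a single polarity, so consistency with a term is decided by evaluating one assignment. These theories are therefore tractable. Let $\boldsymbol{x}$ be the all-zero instance and let $f$ be a stump computing $z$.

If $\alpha$ is unsatisfiable, then $\Sigma\equiv\overline z\vee\bigvee_i(u_i\wedge v_i)$. In that case $\mu\leq k$, and the subset-minimal contrastive explanations are the sets $\{z,u_i,v_i\}$. If $\alpha$ is satisfiable, some subset-minimal contrastive explanation contains no pair $\{u_i,v_i\}$.

Run the assumed algorithm for the time allowed when $\mu\leq k$. Then $\alpha$ is unsatisfiable if and only if the run ends with exactly the sets $\{z,u_i,v_i\}$. □

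**$\Sigma$ is a tractable CNF formula** Suppose now that $\Sigma$ consists of $m$ clauses. For a clause $\delta$, let $N_\delta$ (resp. $P_\delta$) be the set of variables whose literal in $\delta$ is true (resp. false) under $\boldsymbol{x}$. A set $Y$ is feasible if and only if, for every clause $\delta$,
$$N_\delta\subseteq Y\ \Longrightarrow\ Y\cap P_\delta\neq\emptyset.\tag{1}$$

We shall reconstruct an unknown repair by asking where it meets the sets $P_\delta$. Fix an integer $r$ with $2\leq r\leq s$.

**Definition 4.**

- *A* question *is a tuple $(\delta;Z_1,\ldots,Z_r)$, where $\delta$ is a clause of $\Sigma$ and the sets $Z_j\subseteq X$ cover $P_\delta$. Shorter tuples are padded by repeating their last set.*
- *An answer $j\in[r]$ is* wrong *for a feasible set $Y$ if $N_\delta\subseteq Y$ and $Y\cap Z_j=\emptyset$.*
- *A* mistake tree *of depth $d$ is a complete $r$-ary tree of depth $d$ with a question at each internal node and a feasible set at each leaf. Whenever a leaf is in the $j$-th subtree of a node, answer $j$ to the question at that node must be wrong for the set at that leaf.*

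Mistake trees come from online learning [Littlestone, 1988]. We show that a deep mistake tree forces one set to have many repairs, even though different branches may use different clauses and different covers. The first step adapts the counting of shattered sets used by Alon *et al.* [2021] for partial concept classes. A similar $r$-ary inequality appears in [Hanneke *et al.*, 2026].

**Proposition 4.** *Every mistake tree has depth $d=O(r^2\log\mu\log s)$. In particular, $d=0$ if $\mu=1$.*

*Proof.* Give each internal node a *tag*, consisting of its height and the clause of its question. There are at most $dm$ tags. We associate with each node $v$ a set $S(v)$ of words over the tags. For a leaf, $S(v)$ contains only the empty word. For a node with tag $t$ and children $v_1,\ldots,v_r$, put
$$S(v)=\bigcup_jS(v_j)\ \cup\ \Big\{tw: w\in\bigcap_jS(v_j)\Big\}.$$

*There are many words.* The two parts of $S(v)$ are disjoint, because $t$ does not occur below $v$. As $r\geq2$,
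$$\sum_j|S(v_j)|\leq(r-1)\Big|\bigcup_jS(v_j)\Big|+\Big|\bigcap_jS(v_j)\Big|\leq(r-1)|S(v)|.$$
By induction, the root has at least $(r/(r-1))^d\geq2^{d/r}$ words.

*Every word is short.* Let $w\in S(v)$ have length $k$, and let $\delta_1,\ldots,\delta_k$ be the clauses in its tags. We claim that there is a probability distribution on the leaves of the subtree rooted at $v$ whose random set $Y$ satisfies:

1. $Y$ always contains $N_{\delta_1}\cup\cdots\cup N_{\delta_k}$;
2. $\Pr[T\subseteq Y]\leq(1-1/r)^k$ for every set $T$ that meets each $P_{\delta_i}$.

We use induction on the height of $v$. The claim is trivial at a leaf, and it is inherited from $v_j$ if $w\in S(v_j)$. Otherwise $w=tw'$, where $w'$ belongs to every $S(v_j)$, and the question at $v$ has the form $(\delta_1;Z_1,\ldots,Z_r)$. Choose $j$ uniformly, then draw $Y$ from the distribution for $w'$ at $v_j$.

Answer $j$ is wrong for $Y$, so $N_{\delta_1}\subseteq Y$ and $Y\cap Z_j=\emptyset$. This gives property 1. A set $T$ as in property 2 meets some $Z_j$, and for that value of $j$ the event $T\subseteq Y$ is impossible. For each other value, its conditional probability is at most $(1-1/r)^{k-1}$. This gives property 2.

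Now put $A=\bigcup_iN_{\delta_i}$. The set $Y$ is always a feasible superset of $A$, so it contains a repair of $A$. By (1), each repair of $A$ meets every $P_{\delta_i}$. A union bound over these repairs gives
$$1\leq\mu(1-1/r)^k\leq\mu\,2^{-k/r},$$
that is, $k\leq r\log\mu$.

*Comparing the two bounds.* There are at most $(dm+1)^{r\log\mu}$ words of length at most $r\log\mu$. Hence
$$d\leq r^2\log\mu\,\log(dm+1).\tag{2}$$
Each of $r$, $m$ and $\log\mu$ is at most $s$, and $\log(dm+1)\leq2\sqrt{dm}$. So (2) implies $d\leq4s^7$. Thus $\log(dm+1)=O(\log s)$, and substituting this in (2) completes the proof. □

**Definition 5.** *A* decoder *is a deterministic algorithm that receives $\Sigma$, $\boldsymbol{x}$ and $A\subseteq X$, asks questions adaptively, and outputs a set. It must run in time $s^{O(1)}$ whatever the answers are. For every repair $R$ of $A$, it must output $R$ whenever none of the answers is wrong for $R$.*

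A decoder asks polynomially many questions, so we cannot try all sequences of answers. Algorithm 1 gives an answer only after it has recursively listed all the repairs for which that answer is wrong. The recursion is modeled on the search for decision trees of small rank in [Ehrenfeucht and Haussler, 1989].

Let $\mathcal H(I,O)$ be the family of feasible sets that contain $I$ and are disjoint from $O$. It is empty if $I\cap O\neq\emptyset$. Otherwise the two conditions describe a term, so one clausal entailment test decides whether the family is empty.

**Algorithm 1** List$(I,O,d)$, for a fixed set $A$ and a fixed decoder

```
if H(I,O) is empty then return ∅
if d = 0 then return fail
L ← ∅
start a new run of the decoder on A
while the decoder asks a question (δ; Z_1, ..., Z_r) do
    for j = 1 to r do
        L_j ← List(I ∪ N_δ, O ∪ Z_j, d − 1)
    end for
    if every L_j is fail then return fail
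    choose the least j such that L_j is not fail
    L ← L ∪ L_j
    give answer j to the decoder
end while
return L ∪ {the output of the decoder}
```

**Proposition 5.** *Let $\Sigma$ be a tractable CNF formula with a decoder. For any $A\subseteq X$, a list containing all the repairs of $A$ can be computed in time $s^{O(1+r^2\log\mu\log s)}$, without knowing $\mu$.*

*Proof.* The family $\mathcal H(I\cup N_\delta,O\cup Z_j)$ consists exactly of the members of $\mathcal H(I,O)$ for which answer $j$ is wrong. We prove two claims by induction on $d$.

First, if List$(I,O,d)$ fails, there is a mistake tree of depth $d$ whose leaf sets belong to $\mathcal H(I,O)$. For $d=0$ the family is nonempty, and any member will do. For $d>0$, all $r$ recursive calls fail at some question. Place this question above the $r$ trees given by induction.

Second, if List$(I,O,d)$ does not fail, its result contains every repair $R$ of $A$ that belongs to $\mathcal H(I,O)$. For $d=0$ the family is empty. For $d>0$, suppose that some answer $j$ given to the decoder is wrong for $R$. Then $R\in L_j$ by induction. If no answer given is wrong for $R$, the decoder outputs $R$.

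Run List$(A,\emptyset,d)$ for $d=1,2,\ldots$ until it does not fail. By the first claim and Proposition 4, this happens for some $d=O(1+r^2\log\mu\log s)$. By the second claim, the result contains every repair of $A$. Each call makes $s^{O(1)}$ recursive calls, so the total time is $s^{O(d)}$. □

**$\Sigma$ is narrow or Horn** It remains to construct decoders.

**Proposition 6.** *The $r$-narrow formulae have a decoder whose questions have $r$ answers.*

*Proof.* Start with $C=A$. While $C$ violates (1) for some clause $\delta$, proceed as follows.

- If $1\leq|P_\delta|\leq r$, ask the question on $\delta$ whose sets are the singletons of $P_\delta$, and add the selected variable to $C$.
- If $|P_\delta|>r$, ask $(\delta;\{b\},P_\delta\setminus\{b\})$ for each $b\in P_\delta$, and add $b$ to $C$ whenever the answer is 1.
- If no variable was added, leave the loop.

Finally, output $C$. There are at most $n+1$ iterations.

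Let $R$ be a repair of $A$ for which no answer is wrong. Suppose $C\subseteq R$ at the start of an iteration. Then $N_\delta\subseteq R$, so every selected set meets $R$. Hence $C\subseteq R$ is preserved.

Moreover, $R$ meets $P_\delta$, so $P_\delta\neq\emptyset$. If $|P_\delta|>r$, then $\delta$ is exclusive, so $R\cap P_\delta$ is a singleton $\{b\}$, and the answer for $b$ must be 1. Thus every iteration adds a variable. The final set $C$ is therefore feasible, and $A\subseteq C\subseteq R$ gives $C=R$. □

Long Horn clauses are harder to handle. A repair may contain many variables of $P_\delta$, and the answers about $\delta$ need not single out any of them. The next decoder therefore discovers blocks of variables that must be flipped together, and asks about whole blocks. Its repeated merging of strongly connected components resembles the test for elementary sets of logic programs in [Gebser *et al.*, 2006].

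**Proposition 7.** *Horn formulae have a decoder whose questions have two answers.*

*Proof.* The decoder maintains a set $C$, initially $A$, and a directed graph $G$ on $X$, initially without arcs. It works in rounds. At the start of a round it computes the *blocks*, namely the strongly connected components of the subgraph induced by $X\setminus C$. For every clause $\delta$ and block $B$, it asks $(\delta;B,P_\delta\setminus B)$. If the answer is 1, it applies the following rules.

- (H1) If $N_\delta\subseteq C$, add $B$ to $C$.
- (H2) If $N_\delta\setminus C=\{u\}$, add an arc from $u$ to each variable of $B$.

After a round that changes neither $C$ nor $G$, it outputs $C$. There are at most $n^2+n+1$ rounds.

Let $R$ be a repair of $A$ for which no answer is wrong.

*The output is contained in $R$.* We maintain the invariant that $C\subseteq R$ and no arc goes from $R$ to $X\setminus R$. It implies that each block is contained in $R$ or disjoint from $R$. If the answer to $(\delta;B,P_\delta\setminus B)$ is 1 and $N_\delta\subseteq R$, then $R$ meets $B$, and so $B\subseteq R$. Hence (H1) preserves the invariant. So does (H2): either $u\notin R$, or $N_\delta\subseteq R$.

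*The output contains $R$.* Consider the last round, in which nothing changes. We use two facts.

(a) For every nonempty $V\subseteq R\setminus C$, some clause $\delta$ satisfies $N_\delta\subseteq R\setminus V$ and $\emptyset\neq R\cap P_\delta\subseteq V$. Indeed, $R\setminus V$ contains $A$, so by minimality of $R$ it violates (1) for some clause, whereas $R$ satisfies (1).

(b) If $N_\delta\subseteq R$ and $R\cap P_\delta$ is contained in a block $B$, then the answer to $(\delta;B,P_\delta\setminus B)$ is 1, because answer 2 is wrong for $R$.

Let $U$ and $W$ be the sets of variables that are respectively true and false in $\boldsymbol{x}$. Counting the positive literals of a clause gives
$$|N_\delta\cap U|+|P_\delta\cap W|\leq1.\tag{3}$$

Suppose that $V=(R\setminus C)\cap W$ is nonempty, and take $\delta$ from (a). By (3), $R\cap P_\delta=\{w\}$ for some $w\in V$, and $N_\delta\subseteq W$. Thus $N_\delta\subseteq(R\cap W)\setminus V\subseteq C$. By (b) and (H1), the block of $w$ is added to $C$, a contradiction. Consequently $R\setminus C\subseteq U$.

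Suppose now that $R\setminus C$ is nonempty. It is a union of blocks, and the graph of strongly connected components is acyclic. So some block $B\subseteq R\setminus C$ receives no arc from $R\setminus(C\cup B)$. Take $\delta$ from (a) with $V=B$. By (b), the answer for $\delta$ and $B$ is 1.

Since $N_\delta\setminus C\subseteq R\setminus C\subseteq U$, inequality (3) shows that $N_\delta\setminus C$ has at most one element. If it is empty, (H1) enlarges $C$. If it is $\{u\}$, then $u\in R\setminus(C\cup B)$, and (H2) adds a new arc. Both cases are impossible in the last round. Hence $C=R$. □

We can now state the main result.

**Proposition 8.** *Let $(f,\Sigma)$ be a constrained decision-function with $f$ a decision tree, let $\boldsymbol{x}\in[\Sigma]$, and let $\mu=\mu(\Sigma,\boldsymbol{x})$. All subset-minimal contrastive explanations, and hence all minimum-size ones, can be computed deterministically and without knowing $\mu$:*

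- *in time $s^{O(1+\log\mu\log s)}$ if $\Sigma$ is a Horn CNF formula;*
- *in time $s^{O(1+r^2\log\mu\log s)}$ if $\Sigma$ is a tractable $r$-narrow CNF formula.*

*In both cases, with $r$ fixed, all subset-minimal abductive explanations can be computed in time quasi-polynomial in $s+\mu+K$, where $K$ is their number.*

*Proof.* Apply Proposition 5 to $A_\pi$ for each leaf $\pi$, using the decoder of Proposition 7 or 6. Merge the lists, and discard every set that is not a contrastive explanation. By Proposition 1, the remaining list contains all the subset-minimal contrastive explanations. They are therefore exactly its minimal members, which we find by pairwise comparison.

There are at most $s\mu$ of them. The subset-minimal abductive explanations are their minimal hitting sets, so the algorithm of Fredman and Khachiyan gives the last claim. □

A Krom formula is tractable and 2-narrow, and has $\mu=1$. Proposition 8 thus contains the polynomial bound of Audemard *et al.* [2024, Proposition 5]. Its first item also applies to renamable Horn formulae, since complementing a variable in both $\Sigma$ and $\boldsymbol{x}$ changes none of the sets $N_\delta$ and $P_\delta$.

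**Proposition 9.** *Let $\mathcal C$ be any class of Horn formulae, or any tractable class of $r$-narrow formulae with $r$ fixed. The following are equivalent, where $\Sigma$ ranges over $\mathcal C$, $\boldsymbol{x}$ over $[\Sigma]$ and $f$ over all decision trees.*

1. *$\mu(\Sigma,\boldsymbol{x})$ is quasi-polynomially bounded in the size of $\Sigma$.*
2. *The subset-minimal contrastive explanations can be listed in time quasi-polynomial in $s$.*
3. *Their number is quasi-polynomially bounded in $s$.*

*Proof.* Proposition 8 shows that 1 implies 2, and 2 clearly implies 3. To see that 3 implies 1, let $X$ consist of the variables of $\Sigma$ and use the tree of linear size from Proposition 1. □

For Horn theories, a bound polynomial in $s+\mu$ is not to be expected.

**Proposition 10.** *Suppose that all subset-minimal contrastive explanations can be listed in time polynomial in $s+\mu$ when $\Sigma$ is Horn and $f$ is a stump. Then minimal hitting sets can be listed in output-polynomial time, and so ETH fails by [Kobayashi et al., 2026].*

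*Proof.* Let $\mathcal E$ be a family of nonempty subsets of $V$ with $h$ minimal hitting sets. Take
$$\Sigma=\bigwedge_{E\in\mathcal E}\Big(\overline z\vee\bigvee_{v\in E}\overline v\Big).$$
Let $\boldsymbol{x}$ set $z$ to 0 and all of $V$ to 1, and let $f$ be a stump computing $z$. The subset-minimal contrastive explanations are the sets $\{z\}\cup T$, where $T$ is a minimal hitting set.

If $z\notin A$, then $A$ is its own unique repair. If $z\in A$, each repair has the form $A\cup T$ for a minimal hitting set $T$. Hence $\mu\leq h$. □

**$\Sigma$ consists of independent copies of a theory** Finally, we show that $\mu$ cannot be replaced by the number of explanations of the given tree. Write $\Theta^k$ for the conjunction of $k$ copies of $\Theta$ on disjoint sets of variables. The tree may also test unconstrained variables.

**Proposition 11.** *Let $\Theta$ be any fixed theory that is not equivalent to a Krom formula. On the theories $\Theta^k$, neither the subset-minimal contrastive explanations nor the subset-minimal abductive explanations can be listed in output-polynomial time unless* P = NP, *or in output-quasi-polynomial time unless* NP $\subseteq$ QP.

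*Proof.* By Proposition 2, at some model of $\Theta$ a set $A$ has $q\geq2$ repairs $R_1,\ldots,R_q$. The set $A$ is nonempty. Let $\boldsymbol{x}$ use this model in every copy. Superscripts denote copies, and $A^*=\bigcup_iA^i$.

Let $\alpha$ be a 3-CNF formula with variables indexed by $[k]$. A map $g$ from a subset of $[k]$ to $[q]$ encodes a partial assignment, in which variable $i$ is true when $g(i)=1$ and false when $g(i)>1$. Put $R_g=\bigcup_iR^i_{g(i)}$, where $i$ ranges over the domain of $g$. This set is feasible.

The letter $p$ always denotes a total map. The repairs of $A^*$ are the sets $R_p$. As $R_1,\ldots,R_q$ are pairwise incomparable, $R_g\subseteq R_p$ holds exactly when $p$ extends $g$.

From now on, $g$ ranges over the *nogoods*: the maps whose domain is the set of variables of a clause of $\alpha$ and which falsify that clause. There are at most $q^3$ per clause. The formula $\alpha$ is satisfiable if and only if some $p$ extends no nogood.

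*Contrastive explanations.* Let $f(\boldsymbol{x}_Y)=1$ exactly when $A^*\subseteq Y$ or $Y$ is one of the sets $R_g$. To obtain a tree of polynomial size, start with the tree testing $A^*\subseteq Y$ and insert one branch for each $R_g$. We have $f(\boldsymbol{x})=0$, and every contrastive explanation is some $R_g$ or contains some $R_p$.

If $\alpha$ is unsatisfiable, each $R_p$ contains some $R_g$. So all subset-minimal contrastive explanations are among the polynomially many sets $R_g$. If $\alpha$ is satisfiable, some $R_p$ contains no $R_g$. So some subset-minimal contrastive explanation is not among them.

*Abductive explanations.* Add a set $E$ of unconstrained variables $e_g$, one per nogood, all false in $\boldsymbol{x}$. Let $f(\boldsymbol{x}_Y)=1$ exactly when, for some $g$,
$$Y\cap E=E\setminus\{e_g\}\quad\text{and}\quad A^*\cup R_g\subseteq Y.$$
A tree of polynomial size reads $E$ in order and rejects as soon as two variables are unflipped. If exactly one is unflipped, it tests the corresponding inclusion. If none is, it rejects. Again $f(\boldsymbol{x})=0$.

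The sets $K_{g,p}=(E\setminus\{e_g\})\cup R_p$, with $p$ extending $g$, are contrastive explanations, and every contrastive explanation contains one of them. So the abductive explanations are their hitting sets.

Call $S$ *special* if it is disjoint from $E\cup R_p$ for some $p$. This can be tested copy by copy in polynomial time. If a special set is an abductive explanation, the corresponding $p$ extends no nogood $g$, since $S$ would otherwise miss $K_{g,p}$. Conversely, if $p$ extends no nogood, then $X\setminus(E\cup R_p)$ meets every $R_g$. It is thus an abductive explanation, and all its subsets are special. Hence $\alpha$ is satisfiable if and only if some subset-minimal abductive explanation is special.

Let $S$ be a subset-minimal abductive explanation that is not special. We show that $|S|\leq q$.

- Suppose that $S$ meets every $R_p$. Then it meets all of $R^i_1,\ldots,R^i_q$ for some $i$. At most $q$ of its elements already do so, and they form an abductive explanation.
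- Otherwise $S$ misses some $R_p$, and so it contains some $e_g$. Let $p'$ agree with $g$ on its domain and with $p$ elsewhere. Since $S$ meets $K_{g,p'}$, it contains some $v\in(E\setminus\{e_g\})\cup R_g$. Then $\{e_g,v\}$ is an abductive explanation.

So the output has polynomial size when $\alpha$ is unsatisfiable.

*Deciding $\alpha$.* In either construction, run the assumed algorithm for the time allowed in the unsatisfiable case. If it does not stop, $\alpha$ is satisfiable. If it stops, its output determines whether $\alpha$ is satisfiable, as shown above. □

Proposition 11 applies, for instance, to the Horn clause $\overline e\vee\overline a\vee\overline b$ from the introduction, and to a three-valued categorical attribute under a closed world assumption.

## 5 Conclusion

We have extended the polynomial-time derivation of contrastive explanations under Krom theories to a bound that holds for every Horn theory and every tractable narrow theory. The bound depends on the repair number, and Krom theories are those for which this number is always 1. On any class of the theories covered, the subset-minimal contrastive explanations can be listed in quasi-polynomial time exactly when their worst-case number allows it. Under ETH, some restriction beyond tractability is necessary, the repair number cannot be replaced by the output size, and the bound for Horn theories cannot be made polynomial.

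Two questions remain open. The first is whether time polynomial in $s+\mu$ is achievable for tractable theories of bounded width. The second is whether time quasi-polynomial in $s+\mu$ is achievable for all tractable CNF formulae.
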